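\documentclass[a4paper,cleveref,autoref,USenglish]{lipics-v2021}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\Cdie}{C_{\mathrm{die}}}
\newcommand{\Cgeo}{C_{\mathrm{geo}}}

\title{Rational Arbiters for Fiat-Denominated Loans: Secret Lotteries against Spot Bribery and Extortion}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Rational Arbiters for Fiat-Denominated Loans}
\authorrunning{Claude}
\Copyright{Claude}
\hideLIPIcs
\nolinenumbers
\ccsdesc[500]{Applied computing~Electronic commerce}
\keywords{Cryptocurrencies, Loans, Arbitration, Bribery, Extortion, Information design}

\begin{document}
\maketitle

\begin{abstract}
The protocols of Hub\'a\v{c}ek, V\'aclavek, and Yeo for fiat loans backed by cryptocurrency rely on an honest arbiter.
We ask how much a rational arbiter can earn by selling its verdict on whether a loan was repaid.
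We show that these earnings can be made zero, although the contract never learns whether the verdict was true.
The arbiter posts a bond, and in a dispute the contract deals secret lottery tickets to the borrower and the lender.
We assume risk-neutral participants, tickets that cannot be proved to others, and side deals that are struck after the tickets are dealt and settled before the contract pays.

Consider the contracts whose only input in a dispute is the verdict and which pay everyone their due in expectation.
For a debt $D$ and collateral worth $H\ge D$, the threshold bond is the solution $K^*$ of $K\bigl(1+\ln\frac{H+K}{2K}\bigr)=D$, which is about $0.54D$ when $H=2D$.
Above $K^*$, an explicit contract makes every bribe, threat, and auction unprofitable.
Below $K^*$, a single auction is profitable against every such contract.
When the borrower's excess collateral may not be put at risk, we determine the infimum of the arbiter's earnings for every bond.
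\end{abstract}

\section{Introduction}

A smart contract can hold the collateral of a loan, but it cannot see a bank transfer.
If the loan is denominated in fiat, someone has to establish whether it was repaid.
Hub\'a\v{c}ek, V\'aclavek, and Yeo~\cite{HVY} began the formal study of such loans.
Their protocols have a rational \emph{borrower}, a rational \emph{lender}, and an honest \emph{arbiter}, and they aim to keep the arbiter's control over the collateral small.

\smallskip{\em Current approaches to limiting the arbiter.}
Two safeguards appear in~\cite{HVY}.
\begin{description}
\item[Limited custody:] only a small part of the collateral ever reaches the arbiter. In exchange, the whole principal passes through its hands.
\item[Hiding:] the arbiter releases the borrower's excess coins by signing one bit, which says whether the loan was repaid, and the amount is concealed from it. This is proposed informally, for arbiters that stop being honest once there is enough to gain~\cite[Section~4.1]{HVY}.
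\end{description}
An arbiter that only signs a bit cannot steal, but it can sell the bit.
It can take a bribe from a defaulter, threaten an honest party, or let the two sides bid against each other.

\subsection{Loans with a Rational Arbiter}
We take the fiat away from the arbiter, leave it only the bit, and ask how far hiding can go.
\begin{quote}
\emph{Can a contract use hidden information so that the arbiter decides the outcome of the loan and yet cannot profit from deciding it? If so, how much capital does this take?}
\end{quote}
Concealing the size of the collateral is not enough.
A borrower who would pay the principal to recover the collateral would just as well pay it to the arbiter.
An ordinary security deposit does not help either, because the contract cannot recognize a false verdict and so does not know when to confiscate.

\subsection{Our Protocols}
We hide information from the two \emph{parties} as well.
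When a dispute is filed, the contract deals each of them a secret ticket.
It then divides the collateral and a bond posted by the arbiter according to the verdict and the tickets.
Under either verdict, everyone receives in expectation what that verdict entitles them to.
In particular, the arbiter recovers its bond on average and is paid nothing more.

All results assume risk-neutral participants, collateral of known value $H$ that covers the debt $D$, and \emph{spot deals}.
The last assumption means that tickets cannot be proved to others, and that side deals are made after the tickets are dealt and settled before the payout.
None of its three parts can be dropped (\Cref{obs:needed}).
Within these limits, the arbiter may commit to any selling procedure and any threat.

Our basic contract rolls a die for each party.
The winner of the dispute takes the debt and the bond if its die shows the higher number, and otherwise the arbiter takes both.
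The parties most eager to buy the verdict are then those whose victory is most costly to the arbiter.
With six-sided dice and a bond of $1.4D$, no way of selling the verdict is profitable.
This contract always returns the borrower's equity $H-D$.
Among contracts that do so, the infimum of the arbiter's best profit with a bond $K\le D$ is exactly
\[
D+K-\sqrt{2K(D+K)}
\]
(\Cref{thm:die}).

Our second contract adds the equity to the lottery and needs a smaller bond.
\Cref{thm:main}, the main result, shows that the threshold is the solution $K^*$ of
\[
K\Bigl(1+\ln\frac{H+K}{2K}\Bigr)=D .
\]
Every larger bond allows profit zero, and no smaller bond does.
At the loan-to-value ratio $\frac12$ used in~\cite{HVY}, we get $K^*\approx0.538D$.
As $H/D$ grows, $K^*\sim D/\ln(H/D)$.
Thus, overcollateralization lets an arbiter safely rule on a sum larger than its own stake.

The lower bounds hold for all contracts that pay the correct amounts in expectation and take no input in a dispute except the verdict, however their tickets are correlated.
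Finally, \Cref{thm:loan} analyzes repayment under our zero-profit contracts.
If the arbiter has any positive aversion to lying, then in every subgame perfect equilibrium the borrower repays and the lender releases the collateral.
No lottery is run on the equilibrium path.

\subsection{Related Work}
Goharshady~\cite{Goh} studies the obstacles to off-chain exchange without a trusted party.
Schwartzbach~\cite{Sch} analyzes escrow with an arbiter that errs at a given rate but is not strategic.

Fighting corruption with artificial private information is an idea from economics.
Building on Laffont and Martimort~\cite{LM}, Ortner and Chassang~\cite{OC} give a monitor a secret random wage.
Von Negenborn and Pollrich~\cite{NP} create a lemons problem that breaks collusion between an agent and a supervisor.
Closest to our work, Stapenhurst and Clausen~\cite{SC} find an optimal mechanism that deals Poker-like hands and prevents bribes under any negotiation procedure.
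The use of secret hands is therefore not ours.
Their question is how cheaply a coalition can be kept from reaching an agreement.
Our arbiter needs nobody's agreement to lie, can commit to threats, and faces two opposed buyers.
There is also no outside principal to fund rewards, so the resource we minimize is locked capital.

Our proof method comes from informationally robust auction design~\cite{BBM,Du,BD21,BD24}.
It pairs independent signals and Myerson's rent bound~\cite{Mye} on one side with a weighted sum of local deviations on the other.
\Cref{lem:rent,lem:sale} are versions of these two arguments.
Without a bond, the verdict is a common-value good, and the known results on buyer-optimal information~\cite{RS,CS,BD21} leave the arbiter a positive profit (see \Cref{sec:comparison}).
Kartik and Zhong~\cite{KZ} study information design for one buyer and a seller with a given interdependent cost.
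Here, the seller's cost and both buyers' values are designed together with the information, all out of one bounded pot.
To our knowledge, the resulting contracts, the matching auctions, and the two formulas above are new.

\subsection{Glossary}
\begin{description}
\item[Debt ($D$):] What the lender is owed out of the collateral after a default.
\item[Equity ($H-D$):] The value of the collateral beyond the debt.
\item[Bond ($K$):] The value of the coins locked by the arbiter.
\item[Pot ($W=H+K$):] Everything the contract holds.
\item[Verdict:] The arbiter's bit, equal to $1$ for ``repaid'' and $0$ for ``not repaid''.
\item[Ticket:] A random value that the contract shows to only one party.
\end{description}

\section{Model}\label{sec:model}

\smallskip{\em Notation.}
We write $x^+=\max(x,0)$ and $[N]=\{1,\dots,N\}$, and $\ind{\cdot}$ denotes an indicator.
The \emph{parties} are the borrower and the lender.

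\smallskip{\em Loan setting and assumptions.}
We study the loan from maturity onward and value all coins in fiat at that date.
The price is known to the contract and does not move during repayment.
It may be flat or supplied by an oracle, as in the first two protocols of~\cite{HVY}.
The principal is $1$, and $D=1+\epsilon$ includes a penalty $\epsilon>0$.
We assume $H\ge D$ and that all three participants are risk neutral.

\begin{definition}\label{def:contract}
A \emph{$(D,H,K)$-contract} consists of a random pair of tickets $(s_B,s_L)$ with countable range and, for each verdict $v\in\{0,1\}$, payouts $b_v,\ell_v,a_v$ to the borrower, lender, and arbiter.
The payouts are nonnegative functions of the tickets, sum to $W$, and satisfy
\[
\E(b_1,\ell_1,a_1)=(H,0,K),\qquad \E(b_0,\ell_0,a_0)=(H-D,D,K).
\]
The contract is \emph{equity-safe} if $b_0,b_1\ge H-D$ always.
\end{definition}

Further randomness in the payouts would add nothing, as it can be averaged out given the tickets.
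Winning the dispute is worth $X=b_1-b_0$ to the borrower and $Y=\ell_0-\ell_1$ to the lender.
By definition,
\begin{equation}\label{eq:basic}
\E X=\E Y=D,\qquad X-Y=a_0-a_1 .
\end{equation}

\smallskip{\em Threat model.}
The arbiter sees whether the loan was repaid, and the contract does not.
Each party sees its own ticket, and the arbiter sees neither.
Corruption takes the form of \emph{spot deals}:
\begin{description}
\item[(A1)] No side deal becomes binding before the tickets are dealt.
\item[(A2)] A party can say anything about its ticket but cannot prove it.
\item[(A3)] Side payments are final before the contract pays. They depend on the tickets only through what the parties say and do.
\end{description}

\begin{definition}
A \emph{sale} gives each party a finite set of messages.
Each pair of messages determines a probability $q$ of verdict $1$ and payments $t_B,t_L\in\mathbb{R}$ from the parties to the arbiter.
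Each party has a \emph{refusal}, a message with which its own payment is at most $0$ whatever the other sends.
\end{definition}

A message may be a complete strategy in a long negotiation.
The verdict after a refusal is unrestricted, so sales include extortion.

\smallskip{\em Game-theoretic notions and solution concept.}
In a sale, the borrower receives $b_0+u_B$ and the lender receives $\ell_1+u_L$, where
\[
u_B=qX-t_B,\qquad u_L=(1-q)Y-t_L .
\]
The parties play a Bayes--Nash equilibrium, which always exists (\Cref{app:games}).
The arbiter's \emph{profit} is its expected payout plus side payments, minus $K$.
Since the three participants share $W$,
\begin{equation}\label{eq:profit}
\text{profit}=D-\E u_B-\E u_L .
\end{equation}
The \emph{extractable value} $\Ext(C)$ of a contract is the supremum of the profit over all sales and all their equilibria.
Announcing a fixed verdict for free has profit $0$, so $\Ext(C)\ge0$.

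\begin{observation}\label{obs:needed}
If one party's ticket is constant, then $\Ext(C)\ge D$, whatever the bond.
Moreover, under every contract the arbiter can earn $D$ if a deal can bind before the tickets are dealt, if tickets can be proved, or if side payments can be made contingent on the tickets.
\end{observation}
\begin{proof}
The arbiter names a price to one party and rules for that party exactly if it pays.
A party without information is willing to pay $D$.
In the three remaining cases, the borrower is willing to pay $D$, $\E[X\mid s_B]$, and $X$, respectively.
Each time $\E u_B=\E u_L=0$.
\end{proof}

\section{Basic Protocol with Protected Equity}\label{sec:basic}
We first describe a protocol $\Pi(C)$ that can use any contract $C$ for disputes.
We then instantiate it with an equity-safe contract $\Cdie$.

\subsection{Protocol Details}
\begin{description}
\item[Contract creation:]\hfill
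\begin{itemize}
\item The borrower locks the collateral and the arbiter locks the bond.
\end{itemize}
\item[Loan repayment:]\hfill
\begin{itemize}
\item Before a deadline, the borrower sends an amount $x\in[0,1]$ of fiat directly to the lender.
\item The lender then either releases the collateral or files a dispute. Filing costs a fee $\epsilon$, which goes to none of the three participants, and cannot be undone.
\item If the lender releases or stays silent, the collateral and the bond return to their owners.
\end{itemize}
\item[Dispute:]\hfill
\begin{itemize}
\item The contract deals the tickets.
\item The arbiter signs a verdict, with silence counted as $1$. The true verdict is $\ind{x=1}$.
\item The contract pays as specified by $C$.
\end{itemize}
\end{description}

\smallskip{\em The contract $\Cdie$.}
Fix an integer $n\ge2$ and a bond $0<K\le\frac{n+1}{n-1}D$.
Any bond beyond this amount is set aside and returned.
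Put
\[
V=D+K,\qquad \rho=1-\sqrt{\frac{2nK}{(n+1)V}}\ \in[0,1).
\]
\begin{itemize}
\item The tickets are independent. Each is a \emph{joker}, written $n$, with probability $\rho$, and is otherwise uniform on $\{0,\dots,n-1\}$.
\item The borrower receives $H-D$ under either verdict.
\item The party favored by the verdict receives the remaining $V$ if its ticket is strictly higher than its opponent's, or if either ticket is a joker. Otherwise, the arbiter receives $V$.
\end{itemize}
Under either verdict, the arbiter receives $V$ with probability $(1-\rho)^2\frac{n+1}{2n}=K/V$.
Hence $\Cdie$ is an equity-safe $(D,H,K)$-contract.
At $K=\frac{n+1}{n-1}D$, there are no jokers.

\subsection{Protocol Security}
A party with a good ticket can pretend to hold a worse one, so any sale must leave it a rent.
The arbiter can reduce this rent by ruling against the worse ticket, but this raises the other party's rent.
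The following condition makes the two effects cancel.

\begin{definition}\label{def:balanced}
A contract is \emph{balanced} if the following hold.
\begin{enumerate}
\item The tickets are independent copies of a variable $s$ whose support is a finite or infinite initial segment of $\{0,1,2,\dots\}$.
\item $X=G(s_B,s_L)$ and $Y=G(s_L,s_B)$ for a function $G\ge0$ that is nondecreasing in its first argument.
\item The weights
\[
g(j,k)=\Pr[s>j]\,\Pr[s=k]\,\bigl(G(j+1,k)-G(j,k)\bigr)
\]
satisfy $g(j,k)=g(k,j)$. Here $g(j,k)=0$ if $j$ is the largest ticket.
\end{enumerate}
The \emph{leak} of a balanced contract is $\E\,G(0,s)$.
\end{definition}

The next lemma is proved in \Cref{app:rent}.

\begin{lemma}\label{lem:rent}
Fix a balanced contract $C$ and an equilibrium of a sale.
Let $Q(j,k)$ be the probability of verdict $1$ given $s_B=j$ and $s_L=k$.
Then
\[
\E u_B\ge\sum_{j,k}g(j,k)\,Q(j,k),\qquad
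\E u_L\ge\sum_{j,k}g(j,k)\bigl(1-Q(j,k)\bigr),
\]
and $\sum_{j,k}g(j,k)=D-\E\,G(0,s)$.
Consequently, $\Ext(C)$ is at most the leak of $C$.
\end{lemma}

\begin{observation}\label{obs:die}
$\Cdie$ is balanced and has leak $\rho V=V-\sqrt{2KVn/(n+1)}$.
\end{observation}
\begin{proof}
We have $G(j,k)=0$ if $j\le k<n$, and $G(j,k)=V$ otherwise.
So $g(j,k)=0$ unless $j=k$, and $G(0,k)=V\cdot\ind{k=n}$.
\end{proof}

As $n$ grows, these contracts are optimal among the equity-safe ones.
The proof is in \Cref{app:die}.

\begin{theorem}\label{thm:die}
Assume risk-neutral participants and spot deals.
\begin{enumerate}
\item If $K>D$, some equity-safe $(D,H,K)$-contract is balanced with leak $0$, and so has extractable value $0$.
\item If $0\le K\le D$, the infimum of $\Ext(C)$ over equity-safe $(D,H,K)$-contracts is
\[
R(K)=D+K-\sqrt{2K(D+K)} .
\]
Moreover, for each $\gamma>0$ there is one sale whose profit is at least $R(K)-\gamma$ in every equilibrium under every such contract.
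\end{enumerate}
\end{theorem}

\smallskip{\em Game and honest strategy.}
Bribes may also be proposed by the parties, so we now make the arbiter a player.
In the game $\Gamma(C)$, the borrower chooses $x$, which all three participants observe, and the lender releases or disputes.
In a dispute, the tickets are dealt and the participants play a \emph{negotiation}.
This is an arbitrary finite game, which may depend on $x$, whose outcomes specify a verdict and payments $t_B,t_L$.
Payments between the parties are expressed by routing them through the arbiter.

We require only that each party has a refusal, and that the arbiter has a strategy guaranteeing the true verdict and $t_B+t_L\ge0$.
A false verdict costs the arbiter some $\kappa>0$, which may be arbitrarily small.
The following theorem is proved in \Cref{app:loan}.

\begin{theorem}\label{thm:loan}
Assume risk-neutral participants and spot deals, and let $C$ be balanced with leak $0$.
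For every $\kappa>0$ and every choice of negotiations, $\Gamma(C)$ has a subgame perfect equilibrium.
In every such equilibrium:
\begin{enumerate}
\item The borrower repays in full and the lender releases the collateral.
\item In every dispute, the verdict is true with probability $1$, and each participant's expected receipts, net of side payments, equal those under an honest arbiter.
\end{enumerate}
\end{theorem}

\section{Protocol with the Optimal Bond}\label{sec:geo}
By \Cref{thm:die}, an equity-safe contract with extractable value $0$ needs a bond of at least $D$.
The loans of~\cite{HVY} start with collateral worth twice the principal, and $\Cdie$ makes no use of the surplus.
In this section, we use it to fund larger and rarer prizes.

\subsection{Protocol Details}
The protocol is $\Pi(\Cgeo)$ for the following contract.
Let $0<K<H$, fix an integer $m\ge1$, and put
\[
\lambda=\Bigl(\frac{2K}{W}\Bigr)^{1/m}\in(0,1),\qquad
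D_m=K\Bigl(m(1-\lambda)+\frac{2\lambda}{1+\lambda}\Bigr).
\]
The contract is defined when $D\le D_m$.

\begin{description}
\item[Tickets:] They are independent, with $\Pr[s=j]=(1-\lambda)\lambda^j$ for $j\ge0$.
\item[Prizes:] Let $P=\frac W2\cdot\frac{D}{D_m}$. A winner with ticket $j$ whose opponent has ticket $k$ gains
\[
G(j,k)=\begin{cases}
2P&\text{if } j-k>m,\\
P&\text{if } -m<j-k\le m\text{ and } j+k\ge m,\\
0&\text{otherwise.}
\end{cases}
\]
\item[Payouts:] With $X=G(s_B,s_L)$ and $Y=G(s_L,s_B)$, the parties receive
\begin{equation}\label{eq:payouts}
b_0=\theta\bigl(W-\max(X,Y)\bigr),\qquad b_1=b_0+X,\qquad \ell_0=Y,\qquad \ell_1=0,
\end{equation}
where the constant $\theta\in[0,1]$ is chosen so that $\E b_0=H-D$. The arbiter receives the rest.
\end{description}
When the tickets differ by less than $m$, we have $X=Y$, and the verdict only moves money between the parties.
The arbiter's payout depends on the verdict only when the tickets are far apart.
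This is why a small bond suffices.

\subsection{Protocol Security}
We first check when payouts of this form are feasible.

\begin{observation}\label{obs:complete}
Suppose that $0\le X,Y\le W$, $\E X=\E Y=D$, and $\E(X-Y)^+\le K$.
Then the required $\theta$ exists, and \eqref{eq:payouts} defines a $(D,H,K)$-contract.
\end{observation}
\begin{proof}
We have $\E[W-\max(X,Y)]=W-D-\E(X-Y)^+\ge H-D\ge0$, so $\theta$ exists.
The remainders $a_1=W-b_0-X$ and $a_0=W-b_0-Y$ are nonnegative and have mean $K$.
\end{proof}

\begin{lemma}\label{lem:geo}
If $D\le D_m$, then $\Cgeo$ is a balanced $(D,H,K)$-contract with leak $0$.
\end{lemma}

The proof is in \Cref{app:main}.
For example, $H=2$, $K=0.6$, and $m=10$ give $D_m>1.02$.
As $m\to\infty$, the quantity $D_m$ tends to
\[
\Phi(K)=K\Bigl(1+\ln\frac{H+K}{2K}\Bigr).
\]

\begin{observation}\label{obs:kstar}
The equation $\Phi(K)=D$ has a unique solution $K^*\in(0,H]$.
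It satisfies $K^*\le D$, with equality exactly when $H=D$.
\end{observation}
\begin{proof}
On $(0,H]$ we have $\Phi'(K)=\ln\frac{H+K}{2K}+\frac{K}{H+K}>0$, and $\Phi(K)\to0$ as $K\to0$.
Also, $\Phi(D)\ge D$, with equality exactly when $H=D$.
\end{proof}

Our main theorem, also proved in \Cref{app:main}, shows that no other choice of tickets and payouts lowers this threshold.

\begin{theorem}\label{thm:main}
Assume risk-neutral participants and spot deals, and let $0<D\le H$.
\begin{enumerate}
\item If $K>K^*$, some $(D,H,K)$-contract is balanced with leak $0$. Its extractable value is $0$, and \Cref{thm:loan} applies to it.
\item If $0\le K<K^*$, there are a number $\gamma>0$ and one sale whose profit is at least $\gamma$ in every equilibrium under every $(D,H,K)$-contract.
\end{enumerate}
\end{theorem}

\begin{remark}
The sales in \Cref{thm:die,thm:main} use no knowledge of the ticket distribution or the payout rule.
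They still work if the contract deals a third ticket to the arbiter, provided that the arbiter can commit to ignoring it.
The lower bounds do not cover contracts that destroy coins or take further input from the parties during a dispute.
We leave the boundary case $K=K^*$ open.
\end{remark}

\section{Discussion and Extensions}

\subsection{Comparison of the Contracts}\label{sec:comparison}
The natural benchmark is hiding without a bond.
The following observation restates in our setting what is known from~\cite{RS,CS,BD21}.

\begin{observation}\label{obs:nobond}
The infimum of $\Ext(C)$ over $(D,H,0)$-contracts is the solution $R_0\in(0,H]$ of $R_0(1+\ln(H/R_0))=D$.
\end{observation}
\begin{proof}
The lender's valuation $\E[Y\mid s_L]$ lies in $[0,H]$ and has mean $D$.
If no posted price earns more than $R\in(0,H]$, then
$D\le\int_0^H\min(1,R/x)\,dx=R(1+\ln(H/R))$, so $R\ge R_0$.

If $H=D$, a contract without tickets attains $R_0=D$.
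Otherwise, take $R_0<R<H$, geometric tickets with $\lambda^m=R/H$, and $G(j,k)=H\cdot\ind{j+k\ge m}$.
The weights $g$ are symmetric and $\E\,G(0,s)=R$.
The mean of $G$ is $R(1+m(1-\lambda))$, which exceeds $D$ for large $m$.
Scale $G$ down to mean $D$, and apply \Cref{obs:complete} and \Cref{lem:rent}.
\end{proof}

\Cref{tab:compare} compares the options.
Hiding alone leaves the arbiter a positive profit, and a bond alone leaves it the whole debt (\Cref{obs:needed}).
Together they can leave it nothing.

\begin{table}[htb]
\centering
\caption{Infimum values, in units of the debt.}\label{tab:compare}
\begin{tabular}{lcccc}
\hline
Collateral $H/D$ & $1$ & $2$ & $4$ & $10$\\
\hline
Extractable value with no tickets and any bond & $1$ & $1$ & $1$ & $1$\\
Extractable value with tickets and no bond & $1$ & $0.373$ & $0.271$ & $0.205$\\
\hline
Bond for extractable value $0$, equity-safe contracts & $1$ & $1$ & $1$ & $1$\\
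Bond for extractable value $0$, all contracts & $1$ & $0.538$ & $0.356$ & $0.248$\\
\hline
\end{tabular}
\end{table}

\subsection{Extensions and Limitations}

\smallskip{\em Many loans.}
A platform may hear several disputes involving the same lender and try to sell the verdicts as a bundle.
This is prevented by dealing tickets per party rather than per loan, which requires that parties can be recognized across loans.
The proof is in \Cref{app:rent}.

\begin{proposition}\label{prop:batch}
Consider finitely many simultaneous disputes whose contracts are balanced, have leak $0$, and share one ticket distribution.
Give each party one independent ticket, used in all of its disputes.
Then every joint sale of the verdicts in which each party has a refusal has profit at most $0$ in every equilibrium.
\end{proposition}

\smallskip{\em Imperfect optimization.}
Finer tickets save bond but rely on finer incentives.
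Suppose that every ticket holder plays within $\delta$ of a best response.
Each incentive inequality in the proof of \Cref{lem:rent} then loses $\delta$, and the bound on the profit grows by $2\delta(1+\E s)$.
For $n$-sided dice without jokers, this is $(n+1)\delta$.

\smallskip{\em Risk and implementation.}
In a dispute, an honest party is compensated only in expectation, and an honest arbiter may lose its bond.
We also treat the contract as an ideal confidential functionality.
Assumption (A2) is a form of receipt-freeness~\cite{BT}, and ordinary commitments do not provide it, since their owner can open them to the arbiter.
We do not claim an implementation in Bitcoin script.

\section{Conclusion}
For risk-neutral participants and spot deals, the honest arbiter at the repayment of a fiat-denominated loan can be replaced by a rational one, with no mechanism for detecting false verdicts.
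The price is a bond, and we determined its exact threshold for the contracts of \Cref{def:contract}.
It remains open to find the least extractable value for $0<K<K^*$ when the equity may be used.
It would also be useful to treat risk-averse participants and contracts that hear from the parties during a dispute.

\appendix

\section{Game-theoretic concepts}\label{app:games}
A party's strategy in a sale assigns a distribution over messages to each of its tickets.
Given the tickets, the messages are drawn independently.
A \emph{Bayes--Nash equilibrium} is a pair of strategies, each maximizing its owner's expected payoff against the other.
Equivalently, for every ticket of positive probability, every message sent with positive probability is optimal given that ticket.

Each strategy set is a countable product of finite-dimensional simplices, so it is convex and compact in the product topology.
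Payoffs are bounded, so expected payoffs are continuous by dominated convergence.
They are also affine in each player's strategy.
An equilibrium therefore exists by Glicksberg's fixed point theorem~\cite{Gli}.
The same argument covers a negotiation, with the arbiter as a third player who has no ticket.

A profile is \emph{subgame perfect} if it induces a Nash equilibrium in every subgame.
In $\Gamma(C)$, subgames begin at the borrower's move, at the lender's move, and at the dealing of the tickets.
For the contracts in \Cref{thm:loan}, the tickets are independent and nonconstant, so no later decision begins a subgame.

\section{Proofs of Lemma~\ref{lem:rent} and Proposition~\ref{prop:batch}}\label{app:rent}

\begin{proof}[Proof of \Cref{lem:rent}]
For every bounded nondecreasing function $f$ of the ticket,
\begin{equation}\label{eq:tail}
\E f(s)=f(0)+\sum_j\Pr[s>j]\bigl(f(j+1)-f(j)\bigr),
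\end{equation}
where the sum omits the largest ticket, if there is one.

Let $U(j)=\E[u_B\mid s_B=j]$.
The borrower can refuse and $X\ge0$, so $U(0)\ge0$.
A borrower with ticket $j+1$ can use the message distribution of ticket $j$.
Since the tickets are independent, this gives the same expected payment as ticket $j$, and verdict $1$ with probability $Q(j,k)$ against ticket $k$.
Hence
\begin{equation}\label{eq:mimic}
U(j+1)-U(j)\ \ge\ \sum_k\Pr[s=k]\,Q(j,k)\bigl(G(j+1,k)-G(j,k)\bigr)\ \ge\ 0 .
\end{equation}
Applying \eqref{eq:tail} to $U$ gives $\E u_B\ge\sum_{j,k}g(j,k)Q(j,k)$.

The same argument for the lender gives $\E u_L\ge\sum_{j,k}g(k,j)(1-Q(j,k))$, and $g(k,j)=g(j,k)$.
Applying \eqref{eq:tail} to $j\mapsto\E\,G(j,s)$ gives $D=\E\,G(0,s)+\sum_{j,k}g(j,k)$.
Thus $\E u_B+\E u_L\ge D-\E\,G(0,s)$, and \eqref{eq:profit} bounds the profit by the leak.
\end{proof}

\begin{proof}[Proof of \Cref{prop:batch}]
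Let dispute $e$ have debt $D_e$, prize function $G_e$, and weights $g_e$.
Let $u_i$ be the sum of party $i$'s prizes in the disputes it wins, minus its side payment.
As in \eqref{eq:profit}, the profit is $\sum_eD_e-\sum_i\E u_i$.

Let $Q_{e,i}(j,k)$ be the probability that $i$ wins $e$, given that $i$ holds $j$ and its opponent in $e$ holds $k$.
The ticket of $i$ is independent of all other tickets.
So \eqref{eq:mimic} holds for $i$ with its middle term summed over the disputes involving $i$, and
\[
\E u_i\ge\sum_{e\ni i}\sum_{j,k}g_e(j,k)\,Q_{e,i}(j,k).
\]
If $e$ is between $i$ and $i'$, then $Q_{e,i}(j,k)+Q_{e,i'}(k,j)=1$.
Summing over the parties and using the symmetry of $g_e$, we get $\sum_i\E u_i\ge\sum_e\sum_{j,k}g_e(j,k)=\sum_eD_e$.
\end{proof}

\section{Proof of Theorem~\ref{thm:loan}}\label{app:loan}
\begin{proof}
Consider a dispute with true verdict $v$, and any Nash equilibrium of this subgame.
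Fixing the arbiter's strategy turns the negotiation into a sale.
Its messages are the parties' pure plans, and $q,t_B,t_L$ are the resulting expectations.
The parties' strategies form an equilibrium of this sale, so the profit is at most $0$ by \Cref{lem:rent}.

The verdict $v$ is determined before the tickets are dealt, and $\E a_v=K$.
The arbiter's honest strategy therefore guarantees a profit of at least $0$ with no cost of lying.
In equilibrium, then,
\[
\text{profit}-\kappa\Pr[\text{the verdict is false}]\ge0 .
\]
It follows that the profit is $0$ and that $Q(j,k)=v$ for all tickets $j,k$.
\Cref{lem:rent} now gives $\E u_B\ge vD$ and $\E u_L\ge(1-v)D$.
By \eqref{eq:profit}, both are equalities.
So the borrower receives $H-D+vD$ and the lender receives $(1-v)D$ in expectation.
This proves the second claim.

Now measure the payoffs of the lender and the borrower, in that order, relative to honest repayment and release.
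By the second claim and $D=1+\epsilon$, they are
\[
\begin{array}{c|cc}
 & \text{release} & \text{dispute}\\ \hline
x=1 & (0,\ 0) & (-\epsilon,\ 0)\\
x<1 & (x-1,\ 1-x) & (x,\ -x-\epsilon)
\end{array}
\]
The lender strictly prefers to release if $x=1$ and to dispute if $x<1$.
The borrower therefore strictly prefers $x=1$.
These choices, together with any equilibrium of each dispute, form a subgame perfect equilibrium, and every subgame perfect equilibrium has this form.
\end{proof}

\section{Sales that work against every contract}\label{app:sale}
Both lower bounds use sales with message set $[N]$, where $N$ is the refusal.
From here through \Cref{app:die}, and in the second part of the proof of \Cref{thm:main}, the letters $j$ and $k$ denote the borrower's and the lender's messages.
For a function $f$ on $[N]^2$, let $\bar f$ be its average and put
\[
\partial_Bf(j,k)=jf(j,k)-(j-1)f(j-1,k),\qquad
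\partial_Lf(j,k)=kf(j,k)-(k-1)f(j,k-1),
\]
where terms with coefficient $0$ are omitted.

\begin{lemma}\label{lem:sale}
Let $q\colon[N]^2\to[0,1]$ and $f\colon[N]^2\to\mathbb{R}$, and put $\psi_B=\partial_Bq$ and $\psi_L=\partial_L(1-q)$.
There is a sale, depending only on $q$ and $f$, with the following property.
Suppose that a contract and a bounded function $Z$ of its tickets almost surely satisfy
\begin{equation}\label{eq:pointwise}
X\psi_B(j,k)+Y\psi_L(j,k)\le Z+f(j,k)\qquad\text{for all } j,k\in[N].
\end{equation}
Then the profit is at least $D-\E Z-\bar f$ in every equilibrium.
\end{lemma}
\begin{proof}
Let $f_L(k)=\frac1N\sum_jf(j,k)$.
The sale uses the verdict rule $q$ and the payments
\[
t_B(j,k)=\frac1j\sum_{i=1}^j\bigl(f(i,k)-f_L(k)\bigr),\qquad
t_L(j,k)=\frac1k\sum_{i=1}^k\bigl(f_L(i)-\bar f\bigr).
\]
We have $t_B(N,k)=t_L(j,N)=0$, so $N$ is a refusal for both parties.
Also, $\partial_Bt_B+\partial_Lt_L=f-\bar f$.

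Fix an equilibrium and let $M_B,M_L$ be the random messages.
Write $u_B(j,k)=q(j,k)X-t_B(j,k)$.
If the borrower sends $j\ge2$ with positive probability given $s_B$, then
\[
\E\bigl[u_B(j,M_L)-u_B(j-1,M_L)\bigm| s_B\bigr]\ge0 .
\]
Multiply this by $(j-1)\Pr[M_B=j\mid s_B]$, sum over $j$, and take expectations.
The message $M_B$ is independent of $(s_L,M_L)$ given $s_B$, and
\[
\partial_Bu_B(j,k)=u_B(j,k)+(j-1)\bigl(u_B(j,k)-u_B(j-1,k)\bigr).
\]
We obtain $\E u_B\le\E\,\partial_Bu_B$, with both sides evaluated at $(M_B,M_L)$.
In the same way, $\E u_L\le\E\,\partial_Lu_L$.
Adding the two inequalities and using \eqref{eq:pointwise},
\[
\E u_B+\E u_L\le\E\bigl[X\psi_B+Y\psi_L-f\bigr]+\bar f\le\E Z+\bar f .
\]
The claim follows from \eqref{eq:profit}.
\end{proof}

\section{Proof of Theorem~\ref{thm:die}}\label{app:die}
\begin{proof}
\emph{Upper bounds.}
If $K>D$, choose $n$ with $\frac{n+1}{n-1}D\le K$.
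Then $\Cdie$ has no jokers, and its leak is $0$ by \Cref{obs:die}.
If $0<K\le D$, the leak of $\Cdie$ tends to $R(K)$ as $n\to\infty$.
If $K=0$, the contract without tickets is balanced with leak $D=R(0)$.
In each case, \Cref{lem:rent} bounds the extractable value by the leak.

\smallskip\emph{Lower bound.}
Let $0\le K\le D$ and $V=D+K$.
In an equity-safe contract, the prescribed means force $b_0=H-D$ and $\ell_1=0$ almost surely.
Hence $0\le X,Y\le V$.

Fix $c\ge0$ and define
\[
q(j,k)=\Bigl(\bigl(\tfrac12+c\bigr)\frac kj-c\Bigr)^+\ \text{ for } j\ge k,
\qquad q(j,k)=1-q(k,j)\ \text{ for } j\le k .
\]
Both expressions equal $\frac12$ at $j=k$, and $q$ takes values in $[0,1]$.
We have $j(q(j,k)+c)=\varphi_k(j)$, where
\[
\varphi_k(x)=\begin{cases}
\min\bigl\{(1+c)x,\ (1+2c)\bigl(x-\frac{x^2}{2k}\bigr)\bigr\}&\text{for } 0\le x\le k,\\[2pt]
\max\bigl\{(\frac12+c)k,\ cx\bigr\}&\text{for } x\ge k .
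\end{cases}
\]
Each piece is nondecreasing, the pieces agree at $x=k$, and $\varphi_k(0)=0$.
So $\psi_B(j,k)+c=\varphi_k(j)-\varphi_k(j-1)\ge0$.
Since $X\le V$, it follows that
\[
X\psi_B=X(\psi_B+c)-cX\le V\psi_B+c(V-X).
\]
By symmetry, $Y\psi_L\le V\psi_L+c(V-Y)$.
Thus \eqref{eq:pointwise} holds with
\[
f=V(\psi_B+\psi_L),\qquad Z=c(2V-X-Y),\qquad \E Z=2cK .
\]
The sum $\sum_j\psi_B(j,k)$ telescopes to $Nq(N,k)$, and $\psi_L$ has the same average as $\psi_B$.
Therefore, as $N\to\infty$,
\[
\bar f=\frac{2V}{N}\sum_{k=1}^Nq(N,k)\ \longrightarrow\ 2V\int_0^1\bigl((\tfrac12+c)x-c\bigr)^+dx=\frac{V}{2(1+2c)} .
\]
By \Cref{lem:sale}, these sales guarantee a profit that tends to
\[
D-2cK-\frac{V}{2(1+2c)}=V-(1+2c)K-\frac{V}{2(1+2c)} .
\]
If $K>0$, choose $1+2c=\sqrt{V/(2K)}$, which is at least $1$ because $K\le D$.
The limit is then $V-\sqrt{2KV}=R(K)$.
If $K=0$, the limit approaches $D=R(0)$ as $c$ grows.
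In both cases, a sale within $\gamma$ of $R(K)$ can be chosen from $D$, $K$, and $\gamma$ alone.
\end{proof}

\section{Proofs of Lemma~\ref{lem:geo} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of \Cref{lem:geo}]
Let $r(k)=\max(k-m,\ m-1-k)$.
This equals $k-m$ for $k\ge m$ and $m-1-k$ for $k<m$, so it is nonnegative.
The condition $j>r(k)$ says that $j-k>-m$ and $j+k\ge m$.
Hence
\[
G(j,k)=P\bigl(\ind{j>k+m}+\ind{j>r(k)}\bigr).
\]
In particular, $G$ is nondecreasing in $j$, $G(0,k)=0$, and $0\le G\le 2P\le W$.

\smallskip\emph{Symmetry.}
We have $\Pr[s>j]=\lambda^{j+1}$ and $\ind{j=r(k)}=\ind{k=j+m}+\ind{j+k=m-1}$.
So
\[
g(j,k)=P(1-\lambda)\lambda^{j+k+1}\bigl(\ind{|j-k|=m}+\ind{j+k=m-1}\bigr),
\]
which is symmetric in $j$ and $k$.

\smallskip\emph{Mean prize.}
Since $\E\lambda^s=\frac1{1+\lambda}$, the difference $d=s_B-s_L$ satisfies $\Pr[d\ge t]=\frac{\lambda^t}{1+\lambda}$ for integers $t\ge0$.
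Also,
\[
\Pr[s_B>r(s_L)]
=\sum_{k<m}(1-\lambda)\lambda^k\lambda^{m-k}+\sum_{k\ge m}(1-\lambda)\lambda^k\lambda^{k-m+1}
=m(1-\lambda)\lambda^m+\frac{\lambda^{m+1}}{1+\lambda}.
\]
Adding $\Pr[d\ge m+1]$ and using $P\lambda^m=KD/D_m$, we get
\[
\E X=\E Y=P\lambda^m\Bigl(m(1-\lambda)+\frac{2\lambda}{1+\lambda}\Bigr)=D .
\]

\smallskip\emph{Bond.}
The difference $X-Y$ equals $2P$ if $d>m$, equals $P$ if $d=m$, and is at most $0$ if $d<m$.
Therefore
\[
\E(X-Y)^+=P\bigl(\Pr[d\ge m]+\Pr[d\ge m+1]\bigr)=P\lambda^m\le K .
\]
By \Cref{obs:complete}, $\Cgeo$ is a $(D,H,K)$-contract.
We have shown that it is balanced and has leak $0$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
\emph{Part 1.}
If $K>D$, use \Cref{thm:die}.
Otherwise $K^*<K\le D$, and \Cref{obs:kstar} gives $H>D\ge K$.
As $m\to\infty$, we have $\lambda\to1$ and $m(1-\lambda)\to\ln\frac W{2K}$.
So $D_m\to\Phi(K)>D$, and \Cref{lem:geo} applies for large $m$.

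\smallskip\emph{Part 2.}
Let $0\le K<K^*$.
First choose $c\ge0$ with
\begin{equation}\label{eq:gap}
D-cK-\tfrac W2e^{-c}>0 .
\end{equation}
If $K>0$, take $c=\ln\frac W{2K}$, which makes the left-hand side $D-\Phi(K)$.
If $K=0$, any large $c$ works.

For $N\ge2$, put
\[
h(j)=\sum_{i=1}^{j-1}\frac1i,\qquad z(j,k)=h(k)-h(j),\qquad \eta=\frac1{h(N)},\qquad q=\frac{1+\eta z}{2}.
\]
Then $q$ takes values in $[0,1]$.
Since $jh(j)-(j-1)h(j-1)=h(j)+\ind{j>1}$,
\[
\psi_B=\frac{1-\eta}2+\frac\eta2\bigl(z+\ind{j=1}\bigr),\qquad
\psi_L=\frac{1-\eta}2+\frac\eta2\bigl(-z+\ind{k=1}\bigr).
\]
Consider any $(D,H,K)$-contract.
We have $X,Y\le W$.
Moreover, \eqref{eq:basic} and $0\le a_0,a_1\le W$ give
\[
(X-Y)z\le|a_0-a_1|\bigl(c+(|z|-c)^+\bigr)\le c(a_0+a_1)+W(|z|-c)^+ .
\]
Thus \eqref{eq:pointwise} holds with
\[
Z=\frac{1-\eta}2(X+Y)+\frac{\eta c}2(a_0+a_1),\qquad
f=\frac{\eta W}2\Bigl((|z|-c)^++\ind{j=1}+\ind{k=1}\Bigr).
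\]
Here $\E Z=(1-\eta)D+\eta cK$.
Let $A_N$ be the average of $(|z|-c)^+$ over $[N]^2$.
By \Cref{lem:sale}, the profit in every equilibrium is at least
\begin{equation}\label{eq:final}
\eta\Bigl(D-cK-\frac W2\Bigl(A_N+\frac2N\Bigr)\Bigr).
\end{equation}

It remains to find the limit of $A_N$.
Let $\xi,\xi'$ be independent and uniform on $(0,1]$, and put $e_N(\xi)=h(N)-h(\lceil N\xi\rceil)$.
Then
\[
A_N=\E\bigl(|e_N(\xi)-e_N(\xi')|-c\bigr)^+ .
\]
We have $e_N(\xi)\to-\ln\xi$ and $0\le e_N(\xi)\le1-\ln\xi$.
The variables $-\ln\xi$ and $-\ln\xi'$ are independent standard exponentials, so their absolute difference is also standard exponential.
By dominated convergence,
\[
A_N\longrightarrow\int_c^\infty(x-c)e^{-x}\,dx=e^{-c}.
\]
By \eqref{eq:gap}, the bound \eqref{eq:final} is positive for some $N$.
Fix this $N$ and let $\gamma$ be the value of the bound.
Both $\gamma$ and the sale depend only on $D$, $H$, and $K$.
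\end{proof}

\end{document}
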